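# Local Discovery of Direct Discrimination under Arbitrary Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LD3 algorithm of Maasch et al. (2025) decides whether a protected attribute is a parent of an outcome, and finds an adjustment set for the weighted controlled direct effect, using linearly many independence tests. It requires that the outcome has no observed descendants and no unobserved parents. For the parent question, we remove both requirements. Our algorithm is correct whenever conditional independences determine the answer, and it computes only the Markov blanket of the outcome. For adjustment, we remove the requirement of observed parents, with a corresponding completeness guarantee. The cost is one test per variable plus a term that depends only on the blanket. This term vanishes in the setting of LD3. The total is optimal up to an additive quadratic in the blanket size. We also characterize when the independences prove direct discrimination without any assumption on confounding, and show that the remaining restrictions cannot be lifted at subexponential cost.

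## 1 Introduction

An audit for direct discrimination asks whether a protected attribute $X$ affects a decision $Y$ other than through the remaining recorded variables $\mathbf Z$. In graphical terms, it asks whether $X$ is a parent of $Y$ (Plečko and Bareinboim 2024). The graph is rarely known, and learning all of it is expensive.

Maasch et al. (2025) answer the question with $O(|\mathbf Z|)$ conditional independence (CI) tests. Their method, LD3, also returns a valid adjustment set (VAS) for the weighted controlled direct effect (WCDE). Their main theorem has two hypotheses.

- **A1.** No observed variable is a proper descendant of $Y$.
- **A2.** Every parent of $Y$ is observed.

A2 fails as soon as the decision maker uses something that the auditor did not record. The output of LD3 can then be wrong even when the independences settle the question. Methods that allow such confounding exist, but they orient edges by moving from one Markov blanket to the next, so their cost depends on other parts of the graph (Xie et al. 2024; Li et al. 2026).

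We show that the first blanket suffices. If any conditional independences rule out an edge into $Y$ from one of its non-descendants, then so does the blanket itself, or at most two tests inside it.

**Contributions.**

1. **Complete local discovery without A1 and A2.** Assuming only that $Y$ does not cause $X$, we decide whether the edge $X\to Y$ is compatible with the independences. Under A1 alone, we return a VAS whenever the edge is compatible and the WCDE is identifiable (Theorem 1). Under A1 and A2, we obtain the output of LD3 with $|\mathbf Z|+1$ tests.
2. **Matching lower bounds.** The number of tests is optimal up to an additive quadratic in the blanket size (Theorem 2). Three further strengthenings each need exponentially many tests (Theorem 4).
3. **A complete graphical criterion for direct discrimination.** A sufficient condition of Mooij and Claassen (2020) for $X\to Y$ to be present in every equivalent graph is also necessary (Theorem 3).

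## 2 Preliminaries

### 2.1 Graphs with Latent Variables

Let $\mathbf V=\mathbf Z\cup\{X,Y\}$ and $n=|\mathbf Z|+1$. A *graph* is an acyclic directed mixed graph on $\mathbf V$, obtained by projecting out the latent variables of a structural causal model (SCM). An edge $U\to W$ denotes causation that is not mediated by observed variables. An edge $U\leftrightarrow W$ denotes a latent common cause. A pair may carry both edges. A2 implies that no bidirected edge touches $Y$.

We write $pa$, $an$ and $de$ for parents, ancestors and descendants. The last two include the vertex itself. The true graph is $\mathcal G$.

As in Maasch et al. (2025), we assume the Markov property and faithfulness and work in the large-sample limit. Thus a *test* $(U,W\mid\mathbf S)$ reports whether $\mathbf S$ m-separates the vertices $U$ and $W$. Two graphs are *equivalent* if they agree on every test. The *Markov blanket* of the outcome is

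$$\mathbf B=\{W\ne Y: W\not\perp Y\mid \mathbf V\setminus\{W,Y\}\}.$$

We write $b=|\mathbf B|$ and $\mathbf B^+=\mathbf B\cup\{Y\}$.

### 2.2 Direct Discrimination and the Weighted CDE

**Definition 1** (Structural direct criterion; Plečko and Bareinboim 2024). The SDC equals 1 if $X\in pa(Y)$, and 0 otherwise.

**Definition 2** (WCDE and VAS; after Maasch et al. 2025). Let $\mathbf M'=(pa(Y)\cap de(X))\setminus\{X\}$. The WCDE is

$$\sum_{\mathbf m'}\big(\mathbb E[Y\mid do(x,\mathbf m')]-\mathbb E[Y\mid do(x^*,\mathbf m')]\big)P(\mathbf m').$$

It is *identifiable in a graph* if any two SCMs compatible with that graph that have the same positive observed law give it the same value. A set $\mathbf M'\cup\mathbf S$, with $\mathbf S\subseteq\mathbf Z\setminus de(X)$, is a *VAS* if every compatible SCM with a positive observed law satisfies

$$\mathbb E[Y\mid do(x,\mathbf m')]=\sum_{\mathbf s}\mathbb E[Y\mid x,\mathbf s,\mathbf m']\,P(\mathbf s).\tag{1}$$

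### 2.3 Background Assumptions

What can be identified depends on what the auditor assumes. The next definition lets us treat many assumptions at once.

**Definition 3** (Neutral class). A class of graphs is *neutral* if it is closed under adding an edge $C\to Y$ with $C\notin de(Y)$.

A neutral assumption does not rule out in advance that the decision uses a variable it does not cause. The class of all graphs is neutral. So are the classes defined by A1, by the absence of bidirected edges at $Y$, by causal sufficiency, and by any combination of these.

## 3 Local Discovery by Refutation

The algorithm starts with all of $\mathbf B$ as candidate parents and removes those that a test refutes. An integer $k\ge0$ limits the search.

**Definition 4** (Local test, refutation). A test $(U,W\mid\mathbf S)$ is *local* if $Y\in\{U,W\}\cup\mathbf S\subseteq\mathbf B^+$ and its *level* $|\mathbf B\setminus\mathbf S|$ is at most $k+1$. A local test *refutes* $C\in\mathbf B$ if $U\perp W\mid\mathbf S$ and one of the following holds:

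- **R1.** $\{U,W\}=\{C,Y\}$.
- **R2.** $C\notin\{U,W\}\cup\mathbf S$ and $U\not\perp W\mid\mathbf S\cup\{C\}$.

The second test in R2 is again local.

> **Algorithm 1**
>
> **Input:** $X$, $Y$, $\mathbf Z$, budget $k$.
>
> 1. Compute $\mathbf B$ with $n$ tests.
> 2. Record every local test of level 1 as dependent. Run all other local tests.
> 3. Let $\mathbf P$ be the set of members of $\mathbf B$ that no local test refutes.
> 4. Set $\widehat{SDC}=1$ if $X\in\mathbf P$, and $\widehat{SDC}=0$ otherwise.
>
> **Output:** $\widehat{SDC}$ and $\mathbf P\setminus\{X\}$.

**Time Complexity.** A test of level $i$ is specified by $i$ members of $\mathbf B$ and a pair chosen from these members and $Y$. The algorithm therefore runs $n+N(b,k)$ tests, where

$$N(b,k)=\sum_{i=2}^{k+1}\binom{i+1}{2}\binom bi .$$

We have $N(b,0)=0$ and $N(b,k)=O(b^{k+1})$, and $N(b,k)\le b(b+3)2^{b-3}$ for every $k$. No sparsity is needed elsewhere in the graph.

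**Conditions for Structure Learning.** We replace A1 and A2 with two of their consequences.

- **A0.** $Y$ is not an ancestor of $X$.
- **A3.** At most $k$ members of $\mathbf B$ are not ancestors of $Y$.

A3 serves only to save tests. It holds automatically when $k=n$.

**Theorem 1.** *Assume A0 and A3. Let $\mathcal G^*$ be obtained from $\mathcal G$ by adding $C\to Y$ for every $C\in\mathbf P\setminus de(Y)$. Let $\mathcal C$ be any neutral class containing $\mathcal G$.*

**(a)** *$\mathbf P$ contains the parents of $Y$ in every graph equivalent to $\mathcal G$. Moreover, $\mathcal G^*$ is equivalent to $\mathcal G$.*

**(b)** *$\widehat{SDC}=0$ if and only if no graph equivalent to $\mathcal G$ contains $X\to Y$. If all members of $\mathcal C$ equivalent to $\mathcal G$ have the same SDC, then $\widehat{SDC}$ is the true SDC.*

**(c)** *If $\widehat{SDC}=0$, the WCDE is zero. Suppose that $\widehat{SDC}=1$ and that the WCDE is identifiable in each member of $\mathcal C$ equivalent to $\mathcal G$, or merely in $\mathcal G^*$. Then $\mathbf P\setminus(\{X\}\cup de(Y))$ is a VAS in $\mathcal G$. Under A1, this is the returned set.*

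Proofs of all theorems are in Appendix A. The algorithm is not told $\mathcal C$. The hypothesis in (b) is necessary for any CI-based method to guarantee the SDC on the members of $\mathcal C$ equivalent to $\mathcal G$. Likewise, the identifiability hypothesis in (c) is necessary for a VAS to exist in all of them.

*Intuition.* Adding $C\to Y$ makes every ancestor of $C$ an ancestor of $Y$, which could open paths far from $Y$. We show that if $C$ is not refuted, the new ancestors are already joined to $Y$ by bidirected paths. They then lie in the blanket, and every connection they create was present before.

**Corollary 1.**

1. *Under A1 and A2, Algorithm 1 with $k=0$ runs $|\mathbf Z|+1$ tests and returns the true SDC and $pa(Y)\setminus\{X\}$.*
2. *Under A0 and A3, $\widehat{SDC}$ is the true SDC whenever no path of bidirected edges inside $an(\{X,Y\})$ joins $Y$ to $X$ or to a child of $X$ other than $Y$.*

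Part 1 recovers the guarantee on the output of LD3. Part 2 is an explicit weaker substitute for A1 and A2.

**Remark 1** (The last test of LD3). As printed, Line 12 of LD3 does not condition on the parents of $Y$ that are marginally independent of $X$. The graph with edges $X\to M\to Y$ and $M\leftarrow W\to Y$ satisfies A1 and A2. There, that line tests $(X,Y\mid M)$ and wrongly reports an SDC of 1. Conditioning on the whole returned set repairs this. Our comparisons are with the repaired version.

### 3.1 Optimality of the Number of Tests

Fix $b\le n$ and a set $\mathbf B\subseteq\mathbf V\setminus\{Y\}$ of size $b$ that contains $X$. Let $\mathcal G_0$ be a complete DAG on $\mathbf B^+$ with $Y$ last, with all other vertices isolated. This graph satisfies A1 and A2. All lower bounds concern adaptive deterministic algorithms.

**Theorem 2.** *Let $0\le k\le b-2$, and consider inputs satisfying A0 and A3.*

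**(a)** *An algorithm that always returns a set $\mathbf P$ satisfying Theorem 1(a) runs at least $n+N(b,k)-\binom{b+1}2$ tests on $\mathcal G_0$.*

**(b)** *An algorithm that always returns a value $\widehat{SDC}$ satisfying Theorem 1(b) runs at least*

$$N'(b,k)=\sum_{i=2}^{k+1}\Big(\binom i2+1\Big)\binom{b-1}{i-1}$$

*tests on $\mathcal G_0$. Once $\mathbf B$ is known, $2N'(b,k)$ tests suffice on every input.*

### 3.2 A Graphical Criterion for Certain Direct Discrimination

An output of 0 is conclusive. An output of 1 says that direct discrimination cannot be excluded. We now determine when it is conclusive under A0 alone.

Let $\mathcal P$ be the partial ancestral graph (PAG) of $\mathcal G$. It shows the edge marks common to all equivalent maximal ancestral graphs (MAGs), with circles elsewhere. An asterisk stands for any mark. A path is *possibly directed* if none of its edges has an arrowhead pointing back toward the start. Following Zhang (2008b), an edge $C\to Y$ of a MAG or PAG is *visible* if that graph has a path

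$$W\ {*\!\!\to}\ V_1\leftrightarrow\cdots\leftrightarrow V_r=C,\qquad r\ge1,\tag{2}$$

such that $W$ is not adjacent to $Y$ and $V_i\to Y$ for every $i$.

**Theorem 3.** *Assume A0. Every graph that is equivalent to $\mathcal G$ and satisfies A0 contains $X\to Y$ if and only if the following three conditions hold in $\mathcal P$.*

- *(i) The edge $X\to Y$ is present.*
- *(ii) For every possibly directed path $\langle X,C,Y\rangle$, the second edge is $C\to Y$ and is visible.*
- *(iii) The edge $X\to Y$ is visible, or it is the only possibly directed path from $X$ to $Y$.*

The conditions can be checked in polynomial time by graph search.

*Intuition.* Confounding of $Y$ with a child of $X$ can imitate a direct edge. Consider $I_1\to X\leftarrow I_2$ and $X\to M\to Y$, with $M\leftrightarrow Y$. The PAG has a visible edge $X\to Y$, although the SDC is 0. Condition (ii) excludes this case. Condition (iii) excludes the imitation of a direct edge by an indirect effect together with $X\leftrightarrow Y$.

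### 3.3 Limits of Local Discovery

**Theorem 4.** *Each task below requires $2^{\Omega(n)}$ tests, even if $\mathcal G$ is a DAG with $b\le3$.*

**(a)** *Deciding whether all equivalent graphs satisfying A0 contain $X\to Y$, even when $\mathcal G$ satisfies A1.*

**(b)** *Finding a VAS under A0 without A1, even when one set is a VAS in all equivalent DAGs.*

**(c)** *Computing the SDC without A0, even when all equivalent graphs have the same SDC.*

Thus Theorem 1 computes an identified answer in linearly many tests for bounded $b$, while checking that the answer is identified can take exponentially many.

## 4 Related Works

**Local Discovery of Direct Causes.** Loranchet and Assaad (2025) identify controlled direct effects without A1, but assume causal sufficiency. Xie et al. (2024) and Li et al. (2026) learn the PAG marks at a target with latent variables, the latter also with selection bias. They decide adjacency inside the target's blanket and visit further blankets to orient edges. Theorem 1 needs no further blanket. Also, as the example in Section 3.2 shows, a parent in the PAG need not be a parent in the sense of the SDC.

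**Rules for Excluding Effects.** The soundness of R2 is a known property of ancestors (see Claassen and Heskes 2011). The closest completeness results that we know concern total effects. Entner, Hoyer and Spirtes (2013) give rules for a zero effect when all covariates precede treatment, so that there are no mediators. Li et al. (2024) localize these rules to the blankets of $X$ and $Y$. Liu et al. (2026) allow post-treatment covariates and work with the blanket of $X$. Our contribution is completeness for the direct edge, with mediators allowed, from the blanket of $Y$ alone and at nearly exact optimal cost.

**Equivalence and Direct Edges.** Zhang and Spirtes (2005) characterize the single mark changes that preserve equivalence of MAGs. Mogensen and Hansen (2020) study edge additions that preserve equivalence in local independence graphs. Borboudakis, Triantafillou and Tsamardinos (2012) distinguish direct from possibly indirect edges of a given MAG. For PAGs, Chen and Mooij (2026) give a complete criterion for the absence of a direct effect. The sufficiency half of Theorem 3 is due to Mooij and Claassen (2020), and we add necessity.

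**Proof Techniques.** Our lower bounds hide one independence in a nearly complete graph, as do Zhang, Shiragur and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026). The non-identifiability argument in Theorem 1(c) adapts the parity construction of Shpitser and Pearl (2006). Orienting a PAG away from a chosen vertex follows Zhang (2008b) and Maathuis and Colombo (2015).

## 5 Conclusion

Tests inside the outcome's Markov blanket find every exclusion of direct discrimination that conditional independences can justify, provided that the outcome does not cause the protected attribute. This extends the main theorem of Maasch et al. (2025) to arbitrary latent confounding. For the SDC, it also extends the theorem to outcomes with descendants.

**Limitations and Future Directions.** The results are asymptotic, and we report no experiments. Like those of LD3, our conditioning sets can be large. Completeness is relative to conditional independences; Verma constraints, inequality constraints and parametric assumptions can identify more. As in LD3, the adjustment set is returned without its division into $\mathbf M'$ and $\mathbf S$, which is needed to form the WCDE weights.

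## Appendix A: Proofs

### A.1 Separation and Families

A set $\mathbf A$ is *ancestral* if $an(\mathbf A)=\mathbf A$. A *district* of an ancestral set $\mathbf A$ is a connected component of the bidirected part of the induced graph on $\mathbf A$. The *family* of a district $\mathbf D$ is $\mathbf D\cup pa(\mathbf D)$. Write $dis_{\mathbf A}(W)$ for the district containing $W$, and $fam_{\mathbf A}(W)$ for its family.

Let $\mathcal H_{\mathbf A}$ be the undirected graph on $\mathbf A$ in which two vertices are adjacent exactly when they share a family. This is the augmented graph: two vertices share a family exactly when a path in $\mathbf A$ whose interior vertices are all colliders joins them. If $\mathbf A\subseteq\mathbf A'$ are ancestral, then $\mathcal H_{\mathbf A}$ is a subgraph of $\mathcal H_{\mathbf A'}$.

We use the **augmentation criterion** (Richardson 2003). For disjoint sets, $\mathbf U\perp\mathbf W\mid\mathbf S$ if and only if $\mathbf S$ separates $\mathbf U$ from $\mathbf W$ in $\mathcal H_{an(\mathbf U\cup\mathbf W\cup\mathbf S)}$.

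**Lemma 1.** *Let $\mathbf A$ be ancestral.*

- *(a) Suppose that $T\in\mathbf A$ has no child in $\mathbf A$, that $fam_{\mathbf A}(T)\subseteq\mathbf L\subseteq\mathbf A$, and that $W\in\mathbf L\setminus fam_{\mathbf A}(T)$. Then $T\perp W\mid\mathbf L\setminus\{T,W\}$.*
- *(b) If $\mathbf F$ is a family of $\mathbf A$ and $U,W\in\mathbf F\subseteq an(\{U,W\}\cup\mathbf S)$, then $U\not\perp W\mid\mathbf S$.*
- *(c) If $Y\in\mathbf A$, then $fam_{\mathbf A}(Y)\subseteq\mathbf B^+$. Every local test of level 1 is dependent.*
- *(d) If $U\in fam_{an(W)}(W)\setminus\{W\}$, then adding $U\to W$ gives an equivalent graph with the same ancestral relations.*

*Proof.* (a) Having no child in $\mathbf A$, the vertex $T$ belongs only to its own family. All its neighbors in $\mathcal H_{\mathbf A}$ therefore lie in the conditioning set. The same holds in the subgraph $\mathcal H_{an(\mathbf L)}$.

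(b) The district underlying $\mathbf F$ lies within one district of $an(\{U,W\}\cup\mathbf S)$. Hence $U$ and $W$ are adjacent in the augmented graph of that set.

(c) By the criterion, $\mathbf B$ is the set of neighbors of $Y$ in $\mathcal H_{\mathbf V}$. So every family containing $Y$, in any ancestral set, lies in $\mathbf B^+$. A test of level 1 has the form $(W,Y\mid\mathbf B\setminus\{W\})$ with $W\in\mathbf B$. Apply (b) to a family of $\mathbf V$ containing $W$ and $Y$.

(d) The vertex $U$ is already an ancestor of $W$, and it lies in the family of $W$ in every ancestral set containing $W$. No ancestral set or family changes. ∎

**Lemma 2** (Soundness). *If $C\notin\mathbf B$, or if $C$ is refuted, then no graph equivalent to $\mathcal G$ contains $C\to Y$.*

*Proof.* Work in an equivalent graph containing $C\to Y$. Adjacent vertices cannot be separated, so $C\in\mathbf B$ and R1 fails. In R2, $C$ is an ancestor of $Y\in\{U,W\}\cup\mathbf S$. The two tests therefore use the same augmented graph, and a separator remains a separator when $C$ is added. So R2 fails as well. ∎

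### A.2 Proof of Theorem 1

The main step is a converse to Lemma 2.

**Lemma 3** (Completeness). *Assume A3. If $C\in\mathbf B\setminus de(Y)$ is not refuted, then adding $C\to Y$ to $\mathcal G$ gives an equivalent graph.*

*Proof.* Ancestors, districts and families refer to $\mathcal G$ unless stated otherwise. We first record a source of local independences.

> (∗) Let $\mathbf R\ni Y$ be ancestral and put $\mathbf L=\mathbf R\cap\mathbf B^+$. Let $T\in\mathbf R\cap de(Y)$ have no child in $\mathbf R$, with $fam_{\mathbf R}(T)\subseteq\mathbf B^+$. Then for each $W\in\mathbf L\setminus fam_{\mathbf R}(T)$, the test $(T,W\mid\mathbf L\setminus\{T,W\})$ is local and reports independence.

Independence follows from Lemma 1(a). For the level, the members of $\mathbf B\setminus\mathbf L$ are non-ancestors of $Y$, and so is $T$ if $T\ne Y$. By A3 these vertices number at most $k$. The vertex $W$ adds at most one to the level. This proves (∗).

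Let $\mathbf A_1=an(\{C,Y\})$. Since $C\notin de(Y)$, the vertex $Y$ has no child in $\mathbf A_1$.

**Step 1: $C\in fam_{\mathbf A_1}(Y)$.** Otherwise apply (∗) with $\mathbf R=\mathbf A_1$, $T=Y$ and $W=C$, as Lemma 1(c) permits. The resulting test refutes $C$ by R1.

**Step 2: the set $\mathbf N=an(C)\setminus an(Y)$ lies in $\mathbf D_1=dis_{\mathbf A_1}(Y)$.** Assume $\mathbf N\neq\emptyset$. Then $C\notin an(Y)$, so $C$ has no child in $\mathbf A_1$. Step 1 gives $C\in\mathbf D_1$.

Suppose that some vertex of $\mathbf N$ is outside $\mathbf D_1$. A directed path from it to $C$ stays in $\mathbf N$. Let $W$ be the last vertex of this path outside $\mathbf D_1$. Then $W\neq C$ and

$$W\in pa(\mathbf D_1)\subseteq fam_{\mathbf A_1}(Y)\subseteq\mathbf B^+.$$

Put $\mathbf R=an(\{W,Y\})\subseteq\mathbf A_1$. This set does not contain $C$, and neither $W$ nor $Y$ has a child in it. Also $W\notin dis_{\mathbf R}(Y)$, since that district lies in $\mathbf D_1$. Hence $W\notin fam_{\mathbf R}(Y)$, and (∗) gives a local independence between $Y$ and $W$.

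Once $C$ is added to the conditioning set, the ancestors of the test include $\mathbf A_1$. Lemma 1(b), applied to $fam_{\mathbf A_1}(Y)$, then gives dependence. So R2 refutes $C$, a contradiction.

**Step 3: a clique.** Let $\mathbf A$ be ancestral, with $Y\in\mathbf A$ and $C\notin\mathbf A$. Put

$$\mathbf A'=\mathbf A\cup an(C),\quad \mathbf D=dis_{\mathbf A'}(Y),\quad \mathbf F=fam_{\mathbf A'}(Y),\quad \mathbf Q=\mathbf F\cap\mathbf A.$$

We claim that $\mathbf Q$ is a clique of $\mathcal H_{\mathbf A}$.

Let $\mathbf R=an(\mathbf Q)\subseteq\mathbf A$. Follow directed edges from $Y$ within $\mathbf R$ until reaching a vertex $T$ with no child in $\mathbf R$. Every vertex of $\mathbf R\setminus\mathbf Q$ has a child in $\mathbf R$, so $T\in\mathbf Q$.

In fact $T\in\mathbf D$. Otherwise $T$ has a child in $\mathbf D$. That child is outside $\mathbf R$, hence outside $\mathbf Q$, hence outside $\mathbf A$. It therefore lies in $an(C)$. This makes $C$ a descendant of $Y$, which is impossible.

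It follows that $fam_{\mathbf R}(T)\subseteq\mathbf F\cap\mathbf R=\mathbf Q\subseteq\mathbf B^+$. Suppose that $W\in\mathbf Q\setminus fam_{\mathbf R}(T)$. By (∗), there is a local independence $T\perp W\mid\mathbf L\setminus\{T,W\}$, where $\mathbf Q\subseteq\mathbf L$ and $C\notin\mathbf L$. However,

$$T,W\in\mathbf F\subseteq\mathbf Q\cup an(C)\subseteq an(\mathbf L\cup\{C\}).$$

By Lemma 1(b), adding $C$ gives dependence, so R2 refutes $C$. Therefore $\mathbf Q=fam_{\mathbf R}(T)$. This is a clique of $\mathcal H_{\mathbf R}$, and hence of $\mathcal H_{\mathbf A}$.

**Step 4: equivalence.** Let $\mathcal G'$ be the graph with $C\to Y$ added. Consider any test $(U,W\mid\mathbf S)$, and put $\mathbf A=an(\{U,W\}\cup\mathbf S)$. If $Y\notin\mathbf A$, the ancestral set and its induced graph are the same in $\mathcal G'$.

If $Y\in\mathbf A$, the ancestral set in $\mathcal G'$ is $\mathbf A'=\mathbf A\cup an(C)$. By Step 1, the new edge changes no family of $\mathbf A'$. So the answer in $\mathcal G'$ is given by separation in $\mathcal H_{\mathbf A'}$. If $C\in\mathbf A$, then $\mathbf A'=\mathbf A$ and the answers agree.

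Otherwise use the notation of Step 3. By Step 2, $\mathbf A'\setminus\mathbf A\subseteq\mathbf D$. Every other district of $\mathbf A'$ is thus a district of $\mathbf A$. Consequently, each edge of $\mathcal H_{\mathbf A'}$ with an endpoint outside $\mathbf F$ is an edge of $\mathcal H_{\mathbf A}$.

Take a path from $U$ to $W$ in $\mathcal H_{\mathbf A'}$ that avoids $\mathbf S$. If it misses $\mathbf F$, it is a path in $\mathcal H_{\mathbf A}$. If it meets $\mathbf F$, consider its first and last vertices in $\mathbf F$. Each is an endpoint of the path or is incident to an edge of $\mathcal H_{\mathbf A}$, so both lie in $\mathbf Q$. By Step 3 they are equal or adjacent in $\mathcal H_{\mathbf A}$. Joining them directly gives a path in $\mathcal H_{\mathbf A}$ that avoids $\mathbf S$.

Conversely, $\mathcal H_{\mathbf A}$ is a subgraph of $\mathcal H_{\mathbf A'}$. The two answers therefore agree. ∎

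**Part (a).** The answers recorded at level 1 are correct by Lemma 1(c). The first assertion is then Lemma 2. For the second, add the edges one at a time using Lemma 3. Each addition preserves all test results and the set $de(Y)$, and can only enlarge $an(Y)$. So the hypotheses of the lemma persist.

**Part (b).** If $X\notin\mathbf P$, no equivalent graph contains $X\to Y$. If $X\in\mathbf P$, then by A0 the equivalent graph $\mathcal G^*$ contains it. In both cases $\widehat{SDC}$ is the SDC of $\mathcal G^*$, which belongs to $\mathcal C$ by neutrality. Both assertions follow.

**Part (c).** If $\widehat{SDC}=0$, every directed path from $X$ to $Y$ passes through $\mathbf M'$. The WCDE is then zero.

Suppose that $X\in\mathbf P$. The parent set of $Y$ in $\mathcal G^*$ is $\mathbf P'=\mathbf P\setminus de(Y)$. Put

$$\mathbf T=\mathbf P'\cap de(X),\qquad \mathbf S=\mathbf P'\setminus\mathbf T.$$

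It does not matter whether $de(X)$ is taken here in $\mathcal G$ or in $\mathcal G^*$, since a directed path using a new edge passes through $Y$. The WCDE in $\mathcal G^*$ intervenes on exactly $\mathbf T$.

In $\mathcal G^*$, let $\mathbf A^*=an(Y)$ and $\mathbf D=dis_{\mathbf A^*}(Y)$. By Lemma 1(d), each member of $fam_{\mathbf A^*}(Y)\setminus\{Y\}$ is a parent of $Y$ in an equivalent graph. It is also a non-descendant of $Y$. Part (a) therefore gives

$$fam_{\mathbf A^*}(Y)=\mathbf P'\cup\{Y\}.\tag{3}$$

*Identifiability implies $\mathbf D\cap\mathbf T=\emptyset$.* Suppose otherwise, and take a shortest bidirected path

$$V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_r\leftrightarrow Y,\qquad r\ge0,$$

in $\mathbf D$ from $\mathbf T$ to $Y$. Only $V_0$ belongs to $\mathbf T$. By (3), every $V_i$ is a parent of $Y$ in $\mathcal G^*$.

Place independent uniform signs $U_0,\dots,U_r\in\{-1,1\}$ on the successive edges of this path. Set $V_0=U_0$, and $V_i=U_{i-1}U_i$ for $i\ge1$. Let all remaining variables except $Y$ be independent uniform signs. For $\theta\in\{0,1\}$, generate $Y\in\{-1,1\}$ with conditional mean

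$$\frac{\theta X(1-\Pi)}4,\qquad\text{where }\ \Pi=U_r\prod_{i=0}^rV_i .$$

Both SCMs are compatible with $\mathcal G^*$. Without intervention, $\Pi=1$ and the $V_i$ are independent and uniform. So both observed laws are uniform on $\{-1,1\}^{\mathbf V}$.

Under $do(\mathbf t)$, we have $\Pi=v_0U_0$, which has mean zero. Hence $\mathbb E[Y\mid do(\mathbf t)]=\theta x/4$. The WCDE for $x=1$ and $x^*=-1$ is $\theta/2$, contradicting identifiability in $\mathcal G^*$.

*The adjustment formula holds.* We now know that $\mathbf D\subseteq\mathbf S\cup\{Y\}$. Delete from $\mathcal G^*$ all directed edges leaving $\mathbf T$. The set $\mathbf A^*$ stays ancestral, and $Y$ has no child in it. By (3), the family of $Y$ becomes $\mathbf S\cup\{Y\}$. Thus $Y\perp\mathbf T\mid\mathbf S$ in this graph.

Rule 2 of the do-calculus (Pearl 2009) now gives $P(y\mid do(\mathbf t),\mathbf s)=P(y\mid\mathbf t,\mathbf s)$. Since $\mathbf S$ contains no descendant of $\mathbf T$, we also have $P(\mathbf s\mid do(\mathbf t))=P(\mathbf s)$. Therefore

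$$\mathbb E[Y\mid do(\mathbf t)]=\sum_{\mathbf s}\mathbb E[Y\mid\mathbf t,\mathbf s]\,P(\mathbf s).\tag{4}$$

This holds for every SCM compatible with $\mathcal G^*$ that has a positive observed law. In particular, it holds for those compatible with the subgraph $\mathcal G$.

*The set $\mathbf T$ equals $\{X\}\cup\mathbf M'$ in $\mathcal G$.* Part (a) gives $\{X\}\cup\mathbf M'\subseteq\mathbf T$. Conversely, let $C\in\mathbf T$. By Step 1 of Lemma 3, in $\mathcal G$ the vertex $C$ lies in the family of $Y$ within $an(\{C,Y\})$. The underlying district is contained in $\mathbf D$.

We know that $C\notin\mathbf D$. Also, $C$ has no child in $\mathbf D\setminus\{Y\}$, because that set contains no descendant of $X$. So $C\to Y$ is an edge of $\mathcal G$. Equation (4) is therefore (1), and $\mathbf P'\setminus\{X\}$ is a VAS. ∎

**Proof of Corollary 1.** Under A1 and A2, the only family containing $Y$ is $\{Y\}\cup pa(Y)$. Thus $\mathbf B=pa(Y)$, A3 holds with $k=0$, and $\mathbf P=\mathbf B$.

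For part 2, an output of 0 is always correct. If $X\in\mathbf P$, Step 1 of Lemma 3 puts $X$ in the family of $Y$ within $an(\{X,Y\})$. The hypothesis leaves $X\in pa(Y)$ as the only possibility. ∎

### A.3 Proof of Theorem 2

Call a local test $\tau=(U,W\mid\mathbf S)$ *proper* if $\mathbf K_\tau=\mathbf B\setminus(\{U,W\}\cup\mathbf S)$ is nonempty. Every local test of level at least 2 is proper, except the $\binom b2$ tests of level 2 with $Y\in\mathbf S$. So there are at least $N(b,k)-\binom b2$ proper tests.

For each proper test, construct a graph $\mathcal G_\tau$ as follows.

1. If $Y$ is an endpoint, name the endpoints so that $W=Y$, and use the order $U,\mathbf S,Y$. Here $\mathbf S\ne\emptyset$, because $k+1<b$.
2. If $Y\in\mathbf S$, name the endpoints so that $W\ne X$, and use the order $U,\mathbf S\setminus\{Y\},Y,W$.
3. Take the complete DAG in the chosen order and delete $U\to W$.
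4. Join each member of $\mathbf K_\tau$ to every other vertex of $\mathbf B^+$ by a bidirected edge. Leave the vertices outside $\mathbf B^+$ isolated.

This graph satisfies A0. The number of non-ancestors of $Y$ in $\mathbf B$ is one less than the level of $\tau$, so A3 holds too.

The only nonadjacent pair in $\mathbf B^+$ is $U,W$. Each member of $\mathbf S$ is a noncollider on a two-edge path between them, and each member of $\mathbf K_\tau$ is a collider on such a path. A separator must therefore meet $\mathbf B^+$ in exactly $\mathbf S$. The set $\mathbf S$ does separate them, by Lemma 1(a).

Thus $\mathcal G_\tau$ and $\mathcal G_0$ differ only on $\tau$ and on its variants that also condition on isolated vertices. These sets of tests are disjoint for different $\tau$. By Lemma 2, no member of $\mathbf K_\tau$ is a parent of $Y$ in any graph equivalent to $\mathcal G_\tau$.

**Part (a).** On $\mathcal G_0$, the output must be exactly $\mathbf B$. On $\mathcal G_\tau$, it must omit $\mathbf K_\tau$, whose members are non-descendants of $Y$. The run on $\mathcal G_0$ must therefore include a variant of every proper test.

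For each of the $n-b$ isolated vertices $Z$, the algorithm must also distinguish $\mathcal G_0$ from $\mathcal G_0$ with $Z\to Y$ added. These graphs differ only on tests with one endpoint $Z$ and the other in $\mathbf B^+$. This requires $n-b$ further tests. The total is at least

$$n-b+N(b,k)-\binom b2=n+N(b,k)-\binom{b+1}2.$$

**Part (b).** The answer on $\mathcal G_0$ is 1. The answer on $\mathcal G_\tau$ is 0 whenever $X\in\mathbf K_\tau$ or $\{U,W\}=\{X,Y\}$. At level $i\ge2$, there are $\binom{b-1}{i-1}$ choices of $\mathbf B\setminus\mathbf S$ containing $X$. Each has $\binom i2+1$ suitable pairs of endpoints. This gives the lower bound.

On any input, these $N'(b,k)$ tests are the only local tests that can refute $X$. Each needs at most one companion test for R2, which gives the upper bound. ∎

### A.4 Proof of Theorem 3

We use the following known facts, in the setting without selection variables.

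- **F1** (Richardson and Spirtes 2002). The MAG of a graph joins exactly the pairs that cannot be separated. It orients an edge as $U\to W$ if $U\in an(W)$, and as $U\leftrightarrow W$ if neither vertex is an ancestor of the other. It is equivalent to the graph and has the same ancestral relations.
- **F2** (Zhang and Spirtes 2005). Any two equivalent MAGs are connected by a sequence of equivalent MAGs in which each step changes one edge mark.
- **F3** (Zhang 2008a). In a PAG, if $U\ {*\!\!\to}\ V\ {\circ\!\!-\!\!*}\ W$, then $U\ {*\!\!\to}\ W$. If moreover $U\to V$, then the edge between $U$ and $W$ is not bidirected.
- **F4** (Zhang 2008a). Every possibly directed path in a PAG has a subsequence that forms a possibly directed path with the same endpoints and with every consecutive triple unshielded. The unshielded colliders of any MAG in the class appear in the PAG.
- **F5** (Zhang 2008a). The ${\circ\!\!-\!\!\circ}$ edges of a PAG form a chordal graph. Orient this graph acyclically without unshielded colliders, and replace each ${\circ\!\!\to}$ by $\to$. The result is a MAG in the class. We call such a MAG *canonical*.
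- **F6** (Zhang 2008b, Lemmas 9 and 10). If $C\to Y$ is visible in a MAG, then $C\notin dis_{an(Y)}(Y)$ in every graph with that MAG. If it is invisible, some graph with that MAG contains $C\leftrightarrow Y$.

Maximum cardinality search produces an orientation as in F5 (Tarjan and Yannakakis 1984). It may start at any vertex and continue with any neighbor of that vertex.

By F1 and Lemma 1(a,b), the MAG contains $U\to W$ exactly when $U\in fam_{an(W)}(W)\setminus\{W\}$. By Lemma 1(d), we may therefore take the graph supplied by F6 to contain every directed edge of its MAG.

**Lemma 4.** *Let $\mathcal M$ be a canonical MAG in which $C\to Y$ is visible. Suppose that every ${\circ\!\!-\!\!\circ}$ edge oriented into $C$ comes from a neighbor of $Y$. Then $C\to Y$ is present and visible in $\mathcal P$.*

*Proof.* Choose a path (2) in $\mathcal M$ with $r$ minimal. Its bidirected edges are in $\mathcal P$, since the construction in F5 creates none.

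Suppose that the arrowhead at $V_1$ on the first edge is absent from $\mathcal P$. Then that edge is $W\ {\circ\!\!-\!\!\circ}\ V_1$. Since $W$ is not a neighbor of $Y$, the hypothesis forces $r\ge2$. By F3, $\mathcal P$ contains $V_2\ {*\!\!\to}\ W$. Consider the mark at $V_2$ on this edge.

- A tail would, by F3, contradict $V_2\leftrightarrow V_1$.
- A circle would, by F3, force $V_1\ {*\!\!\to}\ W$, contradicting $W\ {\circ\!\!-\!\!\circ}\ V_1$.
- An arrowhead would give a shorter path of the form (2).

So all arrowheads at the $V_i$ on this path appear in $\mathcal P$.

Let $\mathbf S$ separate $W$ from $Y$. It blocks each path $W\ {*\!\!\to}\ V_1\leftrightarrow\cdots\leftrightarrow V_i\to Y$ of $\mathcal M$. By induction on $i$, it contains every $V_i$. In any equivalent MAG, $\mathbf S$ can block the corresponding path only if $V_i$ is a noncollider on it. This forces $V_i\to Y$. Hence these edges are in $\mathcal P$, and the same path shows visibility there. ∎

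**Sufficiency.** This direction is due to Mooij and Claassen (2020); we include a short proof. Assume (i)–(iii), and work in an equivalent graph without $X\to Y$. Let $\mathbf D=dis_{an(Y)}(Y)$.

By (i), $X\in\mathbf D\cup pa(\mathbf D)$, and a directed path of length at least 2 leads from $X$ to $Y$. That path is possibly directed in $\mathcal P$, so $X\to Y$ is visible by (iii). Visibility in $\mathcal P$ implies visibility in every MAG of the class. By F6, $X\notin\mathbf D$.

Thus $X\to C$ for some $C\in\mathbf D\setminus\{Y\}$. The MAG contains $X\to C\to Y$, and its second edge is invisible by F6. This contradicts (ii).

**Necessity.** In each case we construct an equivalent graph that satisfies A0 and lacks $X\to Y$.

*Case 1: (i) fails.* If the MAG of $\mathcal G$ lacks $X\to Y$, use it. Otherwise, some equivalent MAG has different marks on that edge. Follow a sequence from F2 until the edge first changes. It becomes $X\leftrightarrow Y$, and the MAG at that step satisfies A0.

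In the remaining cases (i) holds, so every equivalent graph satisfies A0.

*Case 2: (ii) fails at $C$.* Build a canonical MAG $\mathcal M$. Start the search with $X,C$ if $X\ {\circ\!\!-\!\!\circ}\ C$, and with $C$ otherwise. Then $\mathcal M$ contains $X\to C\to Y$. The only ${\circ\!\!-\!\!\circ}$ edge that can be oriented into $C$ comes from $X$, a neighbor of $Y$. By Lemma 4, $C\to Y$ is invisible in $\mathcal M$.

By F6, some graph with MAG $\mathcal M$ contains $C\leftrightarrow Y$ and all directed edges of $\mathcal M$. Delete $X\to Y$ from it. Ancestral relations do not change, because $X\to C\to Y$ remains. In every ancestral set containing $Y$, the district of $Y$ contains $C$, so its family still contains $X$. No family changes, and the resulting graph is equivalent.

*Case 3: (ii) holds and (iii) fails.* Build a canonical MAG $\mathcal M$ by starting at $X$. By Lemma 4, $X\to Y$ is invisible in $\mathcal M$.

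Take a possibly directed path from $X$ to $Y$ of length at least 2, with penultimate vertex $C$. Its last edge cannot be $C\ {\circ\!\!-\!\!\circ}\ Y$. Otherwise F3 would give $X\to C$ or $X\ {\circ\!\!\to}\ C$, violating (ii). Thus $C\to Y$ is in $\mathcal M$.

By F4, there is a possibly directed path from $X$ to $C$ with all triples unshielded. In $\mathcal M$, its first edge points away from $X$. It has no collider in $\mathcal M$, since any such collider would appear in $\mathcal P$. So it is directed in $\mathcal M$, and by acyclicity it avoids $Y$. Appending $C\to Y$ gives a directed path from $X$ to $Y$ of length at least 2.

By F6, some graph with MAG $\mathcal M$ contains $X\leftrightarrow Y$ and all directed edges of $\mathcal M$. Delete $X\to Y$ from it. The longer path preserves ancestral relations, and the bidirected edge preserves every family. The resulting graph is equivalent. ∎

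### A.5 Proof of Theorem 4

**Part (a).** Start with a complete DAG on $\mathbf Z\cup\{X\}$ and add $X\to Y$. The only independences are $Z\perp Y\mid\mathbf S$ with $Z\in\mathbf Z$ and $X\in\mathbf S$. The same independences arise if $X$ is placed first and $X\to Y$ is replaced by $X\leftrightarrow Y$. So the answer for the starting graph is no.

Fix $I,I'\in\mathbf Z$. For each $\mathbf S\subseteq\mathbf Z\setminus\{I,I'\}$, order the complete DAG so that it starts with $\mathbf S,I,I'$ and ends with $X$. Then delete $I\to I'$. This creates exactly one new independence, $I\perp I'\mid\mathbf S$. Indeed, a separator of $I$ and $I'$ must contain all their common parents and no descendant of a common child.

The unshielded collider $I\to X\leftarrow I'$ and the unshielded noncollider $\langle I,X,Y\rangle$ force $X\to Y$ in the PAG. Since $X$ is the only neighbor of $Y$, Theorem 3 shows that the answer is now yes. An algorithm must therefore run all $2^{|\mathbf Z|-2}$ of these tests on the starting graph.

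**Part (b).** Let $\mathbf Z=\mathbf Q_1\cup\mathbf Q_2\cup\{C_1,C_2\}$ with $|\mathbf Q_1|=|\mathbf Q_2|=q\ge2$. An isolated vertex handles the other parity of $|\mathbf Z|$. Form a skeleton from the four cliques

$$\mathbf Q_1\cup\{C_1\},\qquad\{C_1,Y\},\qquad\{Y,C_2\},\qquad\{C_2\}\cup\mathbf Q_2,$$

and join $X$ to all their vertices. Fix $I_j,I_j'\in\mathbf Q_j$. For $j\in\{1,2\}$ and $\mathbf S\subseteq\mathbf Q_j\setminus\{I_j,I_j'\}$, define $\mathcal G_{j,\mathbf S}$ by deleting the edge between $I_j$ and $I_j'$ and orienting the rest in the order

$$X,\ \mathbf Q_j,\ C_j,\ Y,\ C_{3-j},\ \mathbf Q_{3-j},$$

where $\mathbf Q_j$ starts with $\mathbf S,I_j,I_j'$. The blanket of $Y$ is $\{X,C_1,C_2\}$.

Apart from the single independence $I_j\perp I_j'\mid\mathbf S\cup\{X\}$, every test follows the same rule in all these graphs. Two vertices are independent exactly when the conditioning set contains $X$ and one of $C_1,Y,C_2$ that lies strictly between them in the chain of cliques. To see this, note that $X$ is a root and a parent of all the other vertices. After $X$ is removed, each intervening cut vertex is a noncollider on every path between the pair. A directed path also joins the pair through those cut vertices alone.

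Answer all tests by this common rule. After fewer than $2^{q-2}$ tests, the answers are consistent with both some $\mathcal G_{1,\mathbf S}$ and some $\mathcal G_{2,\mathbf S'}$. A VAS for the first contains $C_1$ and omits $C_2$. A VAS for the second does the reverse. So at least $2^{q-2}$ tests are needed.

It remains to check that one set is a VAS in all DAGs equivalent to $\mathcal G_{j,\mathbf S}$. Each such DAG contains the unshielded collider $I_j\to C_j\leftarrow I_j'$. The unshielded noncolliders then force $C_j\to Y\to C_{3-j}$. The DAG also contains $X\to C_j$, since otherwise acyclicity would force the new unshielded collider $I_j\to X\leftarrow I_j'$. Hence it contains $X\to Y$. So $pa(Y)=\{X,C_j\}$ and $\mathbf M'=\{C_j\}$, and $\{C_j\}$ is a VAS in all of them.

**Part (c).** Delete $X$ from the graphs in (b), and take $C_1$ as the protected attribute. For $j=1$, the PAG has a visible edge $C_1\to Y$, and its endpoints have no common neighbor. Every equivalent graph then satisfies A0 and, by Theorem 3, has an SDC of 1. For $j=2$, the PAG contains $Y\to C_1$, so every equivalent graph has an SDC of 0. By the argument in (b), distinguishing the two cases requires $2^{q-2}$ tests. ∎
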